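# The complexity of branch-and-cut with free separation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Separating cover inequalities is NP-hard. We show that removing this obstacle would not make branch-and-cut efficient on random binary integer programs. Take $n$ variables and $m$ packing constraints, with coefficients independent and uniform on $[0,1]$ and right-hand sides $\beta n$, where $0<\beta<1/2$. Allow branching on any split disjunction, and allow every cut that is valid for the 0–1 solutions of a bounded number of aggregated constraints. Suppose that $\ln^4 n\le m\le n^\gamma$, where $\gamma>0$ is a small constant. Then for each fixed $\alpha<1/3$, with probability tending to 1, every proof of optimality needs at least $\exp(m^\alpha)$ nodes and cuts.

*Keywords:* Integer programming; Cover inequalities; Branch-and-cut; Random instances

## 1. Introduction

Cuts derived from one knapsack constraint at a time have been central to binary integer programming since the work of Crowder et al. [5]. Finding them is hard. Klabjan et al. [17] proved that it is NP-complete to decide whether an optimal LP solution violates a cover inequality. At an extreme point, they found the problem easy for a fixed number of constraints and hard when that number grows linearly. Hardness results for stronger families followed [6,14].

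These results leave open whether separation is the real obstacle. Suppose an oracle supplied any valid inequality for any knapsack constraint implied by the current LP. Could branch-and-cut then solve a typical problem with many constraints quickly? We show that in the standard random model it could not.

The model is

$$\max\{cx:\ Ax\le b,\ x\in\{0,1\}^n\}, \tag{1}$$

where the entries of $c$ and of the $m\times n$ matrix $A$ are independent and uniform on $[0,1]$. Every entry of $b$ equals $\beta n$ for a fixed $\beta\in(0,1/2)$. Let $z_{IP}$ and $z_{LP}$ be the values of (1) and of its LP relaxation. For fixed $m$, Dyer and Frieze [8] bounded their difference, and Dey et al. [7] showed that plain branch-and-bound needs only polynomially many nodes with good probability.

Fix an integer $k$. A *surrogate* of a list of inequalities is a nonnegative combination of them.

**Procedure BC($k$)**

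*Start:* The root has the list $Ax\le b$, $0\le x\le1$, $cx\ge z_{IP}+1/n$.

*Cut:* Choose at most $k$ surrogates of the list at a node. Append any inequality that holds for all 0–1 vectors satisfying them.

*Branch:* Choose $\pi\in\mathbb Z^n$ and $\pi_0\in\mathbb Z$. Create two children by appending $\pi x\le\pi_0$ and $\pi x\ge\pi_0+1$.

*Stop:* The list at every leaf is LP-infeasible.

We call a completed run a *BC($k$) proof*. Its *size* is the number of nodes plus the number of cuts. A node fathomed by bound or by integrality is infeasible here because of the objective cutoff.

With $k=1$ the cuts include all cover and lifted cover inequalities, all facets of the knapsack polytopes of the rows, Chvátal–Gomory cuts, and the aggregation cuts of [2]. With $k=2$ they include all split cuts, since Farkas' lemma gives one surrogate for each side of the disjunction. Coefficients and rank are unrestricted. The procedure does not introduce new variables or pass conflict constraints between subtrees.

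We prove that if $\ln^4n\le m\le n^\gamma$, for a constant $\gamma=\gamma(\beta,k)>0$, then almost all instances of (1) require BC($k$) proofs of size $\exp(m^\alpha)$, for every fixed $\alpha<1/3$. This is superpolynomial already for polylogarithmically many constraints, and it is $\exp(n^{\Omega(1)})$ at the top of the range. We do not claim that the exponents are best possible.

Chvátal [3] and Hunsaker and Tovey [16] proved exponential lower bounds for random single-row problems with variable branching, the latter allowing simple lifted cover inequalities. One cut of BC(1) solves any single-row problem. Lower bounds for cutting planes are known for specially constructed formulas [20], also with semantic cuts like ours [9], and for random formulas with clauses of logarithmic length [10,15]. Gläser and Pfetsch [13] extended such bounds to general branching. To our knowledge, no superpolynomial bound for (1) with general branching has been published.

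We construct many integer vectors that satisfy $Ax\le b$ and beat the optimum, although none of them is binary. We then put a signed measure on them under which no short proof can detect this. Several ideas come from earlier work. We describe proofs by triangles as in [12], and we treat branching by the binary search of [13]. Our measure is a truncated kernel on two distributions with bounded independence, a device used for extended formulations by Pelleriti and Pokutta [19]. Proposition 3 is a removal lemma in the spirit of Friedgut and Regev [11]. Our use of reduced costs follows [7,8].

Section 2 proves a combinatorial lower bound. Section 3 studies the LP relaxation of (1). Section 4 shows that every cut is almost valid for the signed measure and proves the main result, Theorem 2.

## 2. Coverings by triangles are long

In this section the integers $R,k\ge2$ and a small $\tau>0$ are fixed, $N\to\infty$, and $t=\lfloor\tau N\rfloor$. A quantity is *negligible* if, for every fixed $a<1/3$, its absolute value is at most $\exp(-N^a)$ for large $N$, uniformly in the sets and functions involved. We write $\approx$ and $\gtrsim$ for relations that hold up to a negligible term.

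Choose a uniformly random edge of the path on $V=\{0,\dots,2R-1\}$, and write its ends as $2u$ and $2v+1$. The possible pairs are those $u,v\in\{0,\dots,R-1\}$ with $u-v\in\{0,1\}$. Let $\mu,\mu'$ be the laws of $u,v$, and let $K$ be their joint density with respect to $\mu\times\mu'$. We identify $u$ and $v$ with their vertices, and use the same letters for vectors of $N$ independent copies.

A function of $u$ has an orthogonal decomposition $F=\sum_SF_S$ over sets $S$ of coordinates [18, Ch. 8]. This defines its degree and its parts $F^{\le d}$ and $F^{>d}$. Let $\|\cdot\|$ denote the $L^2$ norm. For $F$ of degree $d$,

$$\|F\|_\infty^2\le\|F\|^2\sum_{j\le d}\binom Nj(2R)^j\le N^{2d}\|F\|^2. \tag{2}$$

Let $X$ be a probability space with $e^{O(N)}$ points. Suppose it carries a random vector $u$ in which any $4t$ coordinates are independent with law $\mu$. Let $Y$ be a space of the same kind for $v$ and $\mu'$. Write $\tilde F$ for $F^{\le t}$ regarded as a function on $X$. For $Z\subseteq X\times Y$ define, using the product measure,

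$$\kappa(Z)=\mathbb E\Big[1_Z\sum_{|S|\le t}\ \prod_{i\in S}\big(K(u_i,v_i)-1\big)\Big].$$

The path is connected, so the singular values of $K-1$ are at most some $\rho<1$. Products of singular functions over at most $2t$ coordinates are orthonormal on $X$ and on $Y$. Hence, for any rectangle $X'\times Y'$ and any family $\mathcal S$ of sets with sizes between $d$ and $2t$,

$$\Big|\mathbb E\Big[1_{X'\times Y'}\sum_{S\in\mathcal S}\prod_{i\in S}\big(K(u_i,v_i)-1\big)\Big]\Big|\le\rho^d\sqrt{\Pr X'\Pr Y'}. \tag{3}$$

Next we insert three variables between $u$ and $v$, independently in each coordinate. On the edge $\{e-1,e\}$, let $z=e$ with probability $1/2+\varepsilon_1^e$, and let $z=e-1$ otherwise. Let $u'=z$ with probability $\varepsilon_2$, and let $u'=u$ otherwise. Define $v'$ likewise. Then $u,u',z,v',v$ is a Markov chain, since the value of each inner variable determines everything on one side of it.

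Let $P$ and $P'$ be the transition kernels from $u$ to $z$ and from $u$ to $u'$. Extend them to $V$ by leaving odd vertices fixed. They act coordinatewise on functions on $V^N$. All statements below have symmetric versions with $u$ and $v$ exchanged.

**Proposition 1.** *There are $\varepsilon_1,\varepsilon_2>0$ and $\sigma'\in(1/2,1)$, depending only on $R$, such that for every $h:V^N\to[0,1]$ the function $q=\mathbb E[h(v')\mid z]$ satisfies*

$$P\big(q\ln(1/q)\big)\ge\sigma'\,Pq\,\ln(1/Pq)\quad\text{on }V^N.$$

**Proof.** Let $\operatorname{Ent}h=\mathbb Eh\ln h-\mathbb Eh\ln\mathbb Eh$. We first show that there is an $s<1/2$ with $\operatorname{Ent}q\le s\operatorname{Ent}h$ for $N=1$ and all $h\ge0$, conditionally on $u$ being a vertex $w$. Assume $\mathbb Eh=1$. Put $\Phi(r)=r\ln r-r+1$ and $H=\mathbb E\Phi(h)$. Here $o(1)$ refers to $\varepsilon_2\to0$.

Let $w$ be an interior vertex. Write $h_-,h_0,h_+$ for the values of $h$ at $w-1,w,w+1$. The variable $v'$ equals $w$ with probability $p_0=O(\varepsilon_2)$, and equals each neighbor with probability $1/2-O(\varepsilon_2)$. Thus $h_\pm\le3$ and $h_0\le1/p_0$, which give

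$$(h_\pm-1)^2\le6\Phi(h_\pm),\qquad p_0^2(h_0-1)^2\le o(1)\,p_0\Phi(h_0).$$

Since $\Phi(r)\le(r-1)^2$, the equation $\mathbb Eh=1$ yields $H=O(\Phi(h_-)+p_0\Phi(h_0))$.

The variable $z$ equals $w-1$ and $w+1$ with probabilities $1/4-\varepsilon_1^w/2$ and $1/4+\varepsilon_1^{w+1}/2$, and $q=h$ at these two vertices. Subtracting half of $\mathbb E(h-1)=0$ from $\mathbb E(q-1)=0$ gives $(q(w)-1)^2\le(O(\varepsilon_1^{2w})+o(1))H$. Therefore

$$\operatorname{Ent}q\le\tfrac12H-\tfrac12\varepsilon_1^w\Phi(h_-)-\tfrac12p_0\Phi(h_0)+\big(O(\varepsilon_1^{w+1})+o(1)\big)H.$$

This is at most $(1/2-\Omega(\varepsilon_1^w))H$ if first $\varepsilon_1$ and then $\varepsilon_2$ is chosen small. If $w$ is an end of the path, then $(h-1)^2=o(1)H$ at its only neighbor, so $\operatorname{Ent}q=o(1)H$. The calculation does not use the parity of $w$, so it also covers the symmetric version.

The inequality passes to product measures with the same $s$, by the chain rule and the convexity of $\operatorname{Ent}$. Coordinates that $P$ leaves fixed are deterministic. Finally, $h\le1$ implies $\operatorname{Ent}h\le Pq\ln(1/Pq)$. Take $\sigma'=1-s$. □

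The next proposition transfers such pointwise inequalities to $X$.

**Proposition 2.** *Let $\Pi$ be $P$ or $P'$, and let $F=\Pi\phi$ and $G=\Pi\phi'$, where $\phi,\phi':V^N\to[0,1]$. The following hold on $X$ outside an event of negligible probability.*

(a) $\tilde F\gtrsim0$.

(b) *Suppose $G\ge\sigma'F\ln(1/F)$ on $V^N$. Fix $0<\sigma<\sigma'$ and $a<1/3$, and let $\exp(-N^a)\le\theta\le1$. Then $\tilde G+\tilde F^2/\theta\gtrsim\sigma\tilde F\ln(1/\theta)$.*

**Proof.** Let $L=N^{a'}$, where $a'<1/3$ is arbitrarily close to $1/3$. In the two cases put

$$Q=F+e^{-L},\qquad Q=G+F^2/\theta-\sigma F\ln(1/\theta)+e^{-L}.$$

In (b) the hypothesis gives $G+F^2/\theta\ge\sigma'F\ln(1/\theta)$. So in both cases $Q$ is at least a constant times the sum of the absolute values of its terms, and $e^{-L}\le Q\le e^L$. We show that $\Pr[\tilde Q\le0]\le e^{-L}$.

A *move* at $w\in V^N$ replaces an even coordinate by a neighbor. For a set $S$ of moves in distinct coordinates, let $w^S$ be the result, and define

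$$\partial_SF(w)=\sum_{U\subseteq S}(-1)^{|S\setminus U|}F(w^U),\qquad \nabla_jF(w)=\Big(\sum_{|S|=j}\partial_SF(w)^2\Big)^{1/2}.$$

A move conditions one coordinate of the product measure $\Pi(w,\cdot)$ on an event of probability $\Omega(1)$. By duality, $\nabla_jF(w)=\mathbb E[\phi\psi]$ under this measure, for some $\psi$ of degree $j$ with $\|\psi\|\le O(1)^j$. The hypercontractive inequality [18, Thm. 10.21] gives $\|\psi\|_{2L}\le O(\sqrt L)^j$. By Hölder's inequality,

$$\nabla_jF\le O(\sqrt L)^jF^{1-1/(2L)}\le O(\sqrt L)^j(F+e^{-2L}).$$

The same bound holds for $G$. It holds for $F^2$ by using two independent samples from $\Pi(w,\cdot)$. Hence $\nabla_jQ\le\Lambda^jQ$ for all $j\ge1$, with $\Lambda=O(\sqrt L)$.

For $\lambda\ge0$ let $r=1/(Q+\lambda)$ and $b_j=\max\nabla_jr$. The discrete Leibniz rule gives, for $S\neq\emptyset$,

$$\partial_Sr(w)=-\sum_{\emptyset\ne U\subseteq S}\frac{\partial_UQ(w)}{Q(w)+\lambda}\,\partial_{S\setminus U}r(w^U).$$

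By Cauchy–Schwarz, $b_j\le\sum_{i\ge1}\binom ji^{1/2}\Lambda^ib_{j-i}$. By induction $b_j\le\sqrt{j!}\,(2\Lambda)^je^L$. The Leibniz rule then gives $\nabla_j(r^2)\le(j+1)\sqrt{j!}\,(2\Lambda)^je^{2L}$.

Write each difference between even vertices as a sum of differences along edges. For any function $H$ on $V^N$, restricted to the even points, this gives

$$\sum_S\binom{|S|}j\|H_S\|^2\le(2R)^{2j}\max(\nabla_jH)^2.$$

Take $j=\lceil L\ln^3N\rceil$. Since $j^2L/t\to0$, both $H=r$ and $H=r^2$ satisfy

$$\|H^{>t/2}\|^2\le e^{4L}\,O(j^2L/t)^j\le e^{-2j}.$$

The kernels defining $F$, $G$ and $F^2$ have connected supports. After increasing $\rho<1$, the parts of these functions of degree above $d$ therefore have norm at most $\rho^d$. So $\|Q^{>d}\|\le e^L\rho^d$.

If $|H_1|,|H_2|\le M$ and $d\le t/2$, then comparing both terms with $H_1^{\le t/2}H_2^{\le d}$ and using (2) gives

$$\mathbb E\big|\widetilde{H_1H_2}-\tilde H_1\tilde H_2\big|\le2M\big(N^d\|H_1^{>t/2}\|+\|H_2^{>d}\|\big). \tag{4}$$

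Let $E_\lambda=\tilde r(\tilde Q+\lambda)-1$. Its derivative in $\lambda$ is $E'_\lambda=\tilde r-\widetilde{r^2}(\tilde Q+\lambda)$. Apply (4) with $d=\lceil L\ln N\rceil$. For $0\le\lambda\le e^{2L}$, both $\mathbb E|E_\lambda|$ and $\mathbb E|E'_\lambda|$ are $e^{-\Omega(L\ln N)}$. At a point where $\tilde Q=-\lambda$ we have $E_\lambda=-1$. Hence

$$\Pr[\tilde Q\le0]\le\mathbb E|E_0|+\int_0^{e^{2L}}\mathbb E|E'_\lambda|\,d\lambda+\Pr[\tilde Q<-e^{2L}]\le e^{-L},$$

where the last term is bounded by Chebyshev's inequality. Finally, (4) lets us replace $\widetilde{F^2}$ by $\tilde F^2$. □

For $X'\subseteq X$, let $f=f_{X'}$ be the function of degree at most $t$ with $\langle f,H\rangle=\mathbb E[1_{X'}\tilde H]$ for all $H$. Then $\|f\|\le1$. Put $f'=\mathbb E[f\mid u']$. Proposition 2(a), integrated over $X'$ and over its complement, gives $\mathbb E[f'\phi]\gtrsim0$ and $\mathbb E[(1-f')\phi]\gtrsim0$ for all $\phi:V^N\to[0,1]$. So $f'$ is at negligible $L^1$ distance from its truncation $h$ to $[0,1]$.

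The $L^2$ distance is negligible too. Indeed, for every $d$, $f'$ is within $\rho^d$ in $L^2$ of a function bounded by $N^d$, so $\|f'-h\|^2\le O(\rho^{2d})+O(N^d)\,\mathbb E|f'-h|$.

Let $p_{X'}=\mathbb E[h\mid z]$. Define $f_{Y'}$ and $q_{Y'}$ symmetrically for $Y'\subseteq Y$. Then

$$\big\|p_{X'}-\mathbb E[f_{X'}\mid z]\big\|\approx0,\qquad \kappa(X'\times Y')=\mathbb E[f_{X'}(u)f_{Y'}(v)]\approx\mathbb E[p_{X'}q_{Y'}]\ge0. \tag{5}$$

A *triangle* is a set $\{(\xi,\xi')\in X\times Y:\ \xi\succ\xi'\}$, where $\succ$ is a linear order on the disjoint union of $X$ and $Y$. Sets of the form $\{g(\xi)>g'(\xi')\}$ are triangles, and so is the intersection of a triangle with a rectangle.

Fix $a<1/3$, and put $\varepsilon=\exp(-N^a)$ and $B=\exp(N^a\ln^3N)$. Cut the order of a triangle $T$ into $O(B)$ consecutive *bands*, each being a single point or having mass at most $1/B$. Let $T^-$ consist of the pairs with $\xi$ in a later band than $\xi'$. Let $T^+$ also contain the pairs in the same band. Then $T^-\subseteq T\subseteq T^+$, and for every rectangle $\Omega$,

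$$\kappa(T^+\cap\Omega)-\kappa(T^-\cap\Omega)=o(\varepsilon). \tag{6}$$

To see this, let $d=\lceil N^a\ln N\rceil$. The terms with $|S|\le d$ contribute at most $N^{2d}/B$. For the other terms, classify the pairs of a triangle by the first bit in which their ranks differ. This gives $O(N)$ classes, each a union of rectangles with pairwise disjoint sides. By (3) and Cauchy–Schwarz, each class contributes at most $\rho^d$.

**Proposition 3.** *There is a constant $c_0>0$ with the following property. If $\Omega$ is a rectangle and $\kappa(T^-\cap\Omega)=O(\varepsilon)$, then deleting mass $O(\varepsilon^{c_0})$ from the sides of $\Omega$ leaves a rectangle $\Omega'$ with $\kappa(T^-\cap\Omega')\le\varepsilon$.*

**Proof.** Choose $\sigma<\sigma'$ and $c_0>0$ with $2\sigma(1-c_0)>1$, and let $\theta=\varepsilon^{1-c_0}$. Let $\Omega'\subseteq\Omega$ minimize $\kappa'=\kappa(T^-\cap\Omega')$ plus $\theta$ times the deleted mass. By (5), $\kappa'\gtrsim0$, so the deleted mass is $O(\varepsilon^{c_0})$. Suppose that $\kappa'>\varepsilon$.

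Let $X_j,Y_j$ be the parts of the sides of $\Omega'$ in band $j$. Put $Y_{<j}=\bigcup_{l<j}Y_l$ and $g_j=\mathbb E[f_{Y_{<j}}\mid u]$. Then $\kappa'=\sum_j\mathbb E[1_{X_j}\tilde g_j]$. By minimality, $\tilde g_j\le\theta$ almost surely on $X_j$.

Let $q=q_{Y_{<j}}$, $F=Pq$ and $G=P(q\ln(1/q))$. By (5), $\|F-g_j\|\approx0$. Propositions 1 and 2 give $\tilde G\gtrsim(\sigma\ln(1/\theta)-1)\tilde g_j$ on $X_j$, outside a negligible event. Both $\tilde G$ and $\tilde g_j$ have norm at most 1, so we may integrate and sum over $j$:

$$\sum_j\mathbb E\big[p_{X_j}\,q_{Y_{<j}}\ln(1/q_{Y_{<j}})\big]\gtrsim(\sigma\ln(1/\theta)-1)\kappa'.$$

Let $L=N^{a'}$ with $a<a'<1/3$, and put $p_j=p_{X_j}+e^{-L}$ and $q_l=q_{Y_l}+e^{-L}$. Write $q_{<j}=\sum_{l<j}q_l$, and similarly for other partial sums. By (5), replacing $p_{X_j}$ and $q_{Y_{<j}}$ by $p_j$ and $q_{<j}$ changes the left side by $o(\varepsilon)$. Adding the symmetric inequality gives

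$$\mathbb E\sum_{j>l}p_jq_l\ln\frac1{p_{>l}\,q_{<j}}\ge(2\sigma\ln(1/\theta)-3)\kappa'. \tag{7}$$

The total weight $\mathbb E\sum_{j>l}p_jq_l$ is $(1+o(1))\kappa'$. Also

$$\sum_{j>l}\frac{p_jq_l}{p_{>l}\,q_{<j}}\le\sum_j\frac{p_j}{p_{\ge j}}\sum_l\frac{q_l}{q_{\le l}}=O(L^2).$$

By Jensen's inequality the left side of (7) is at most $(1+o(1))\kappa'\ln(1/\varepsilon)$. This contradicts $2\sigma(1-c_0)>1$. □

A *null set* is an intersection of at most $k+1$ triangles in which every rectangle has $|\kappa|\le\exp(-N^{1/3})$. A *covering* is a sequence of triangles, each contained in the union of one null set and at most $k$ earlier triangles.

**Theorem 1.** *Let $X_0\subseteq X$ and $Y_0\subseteq Y$ have probability $1-o(1)$, and fix $a_0<1/3$. For large $N$, every covering that ends with $X_0\times Y_0$ has length greater than $\exp(N^{a_0})$.*

**Proof.** Take $a_0<a<1/3$ and suppose there is a covering of length at most $\exp(N^{a_0})$. Starting from $\Omega=X_0\times Y_0$, we process its triangles in order, shrinking $\Omega$ so that $\kappa(T^-\cap\Omega)\le\varepsilon$. By (5), all later shrinking increases this value by a negligible amount.

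Let the next triangle satisfy $T\subseteq\bigcup_iT_i\cup\bigcap_jH_j$, where the $T_i$ are earlier and $\bigcap_jH_j$ is null. The function

$$\sum_i1_{T_i^+}+1_{\bigcap_jH_j^-}+\sum_j\big(1_{H_j^+}-1_{H_j^-}\big)-1_{T^-}$$

is nonnegative and bounded. It is constant on each part of a partition into $B^{O(1)}$ rectangles. By (5), its $\kappa$-integral over $\Omega$ is $\gtrsim0$. The set $\Omega\cap\bigcap_jH_j^-$ consists of $B^{O(1)}$ rectangles inside the null set. With (6) we obtain $\kappa(T^-\cap\Omega)\le(k+1)\varepsilon$, so Proposition 3 applies.

The total deleted mass is $o(1)$. Hence the final rectangle has $\kappa(\Omega)=1-o(1)$, by (3) and $\kappa(X\times Y)=1$. But it lies in the last triangle, so (6) gives $\kappa(\Omega)\le2\varepsilon$, a contradiction. □

## 3. The LP relaxation of a random program

From now on $\ln^4n\le m\le n^\gamma$ with $\gamma\le1/10$, and $\ell=m\ln n$. The constant $\gamma$ is chosen last, and no implied constant depends on it. We write $|\cdot|$ for the Euclidean norm, $\langle s\rangle$ for the distance from $s$ to $\mathbb Z$, and $\mathbf 1$ for the all-ones vector. We use Ball's theorem [1]: if $a$ is uniform on a unit cube, then $\theta a$ has density at most $\sqrt2/|\theta|$.

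Let $x^*$ be an optimal extreme point of the LP relaxation. Let $\lambda^*$ be an optimal dual vector for $Ax\le b$, and let $r^*=c-\lambda^*A$.

**Proposition 4.** *With probability $1-o(1)$, $\lambda^*$ is within $m^{-2}$ of $\bar\lambda=\frac{2-4\beta}{m+1/3}\mathbf 1$, and $z_{LP}-z_{IP}>\ell^2/(400n)$.*

**Proof.** Let $\mathcal N$ be the set of points of $n^{-1}\mathbb Z^m$ within $2m^{-2}$ of $\bar\lambda$. It has at most $n^m$ elements. For $\lambda\in\mathcal N$ and a column $A_i$, Hoeffding's inequality gives

$$1/2-\beta\le\lambda A_i\le1-\beta\quad\text{with probability }1-e^{-\Omega(m)}. \tag{8}$$

The dual objective divided by $n$ is $\beta\lambda\mathbf 1+n^{-1}\sum_i(c_i-\lambda A_i)^+$. Its mean is within $e^{-\Omega(m)}$ of

$$\beta\lambda\mathbf 1+\tfrac12(1-\lambda\mathbf 1/2)^2+|\lambda|^2/24.$$

This quadratic is minimized at $\bar\lambda$ and is larger by at least $m^{-4}/24$ at distance $m^{-2}$. With probability $1-o(1)$ the scaled dual objective is within $n^{-0.44}$ of its mean on all of $\mathcal N$. Rounding to $\mathcal N$ changes it by $O(m/n)$. Convexity gives the first claim. In particular $Ax^*=b$, and for every $x$,

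$$z_{LP}-cx=\lambda^*(b-Ax)+r^*(x^*-x). \tag{9}$$

Put $G=\ell^2/(400n)$ and suppose a feasible 0–1 vector $x$ has $z_{LP}-cx\le G$. Let $\lambda\in\mathcal N$ be nearest to $\lambda^*$, and let $r=c-\lambda A$, so that $|r_i-r_i^*|\le m/n$. By (9), every slack of $x$ is $O(mG)$. Moreover, $x$ differs from the indicator of $\{r_i>0\}$ on a set $I$ with $\sum_{i\in I}(|r_i|-m/n)^+\le G$.

Now fix $\lambda\in\mathcal N$. The $r_i$ are independent with densities at most 1. With $s=\sqrt{n/G}$, the expected number of such sets $I$ is at most

$$e^{sG}\prod_i\big(1+\mathbb Ee^{-s(|r_i|-m/n)^+}\big)\le\exp(sG+2m+2n/s)=e^{2m}n^{3m/20}.$$

Divide $[0,1]^m$ into cubes of side $1/\lceil8/\beta\rceil$. Call $i$ *safe* if $c_i-\lambda a\ge\beta/4$ for all $a$ in the cube containing $A_i$. By (8), there are $\Omega(n)$ safe items except with probability $e^{-\Omega(n)}$. They lie in no set $I$ and have $x_i=1$.

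Condition on $c$, on the cubes, and on the unsafe columns. The safe columns remain independent and uniform in their cubes. For each $I$, all slacks therefore lie in the required intervals with probability $O(mG/\sqrt n)^m$. Summing over $I$ and $\lambda$ gives $O(m^3n^{-7/20}\ln^2n)^m=o(1)$. □

A *swap* is a vector $e_i-e_j$ with $x_i^*=0$ and $x_j^*=1$. Its *cost* is $r_j^*-r_i^*\ge0$. Let $\Gamma=5000\ell/n$.

**Proposition 5.** *There are constants $\eta,\delta\in(0,1)$ such that the following holds with probability $1-o(1)$, where $N=\lfloor\eta\ell\rfloor$. There are $n\times N$ matrices $S_1,S_2,S_3$ whose $3N$ columns are disjointly supported swaps of cost at most $\Gamma$. With $D_h=AS_h$ they satisfy:*

(a) *$D_h$ has operator norm at most $10\sqrt\ell$.*

(b) *If $|\theta|\le n^4$, then at least $0.9N$ columns $d$ of $D_h$ have $\langle\theta d\rangle\ge\delta\min(1,|\theta|)$.*

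(c) *For each $w\in[0,1/2]$ there is a 0–1 vector $x^0$, equal to $x^*$ on the supports of these swaps, such that*

$$\big|Ax^0+(wD_1+\tfrac12D_2+\tfrac12D_3)\mathbf 1-b\big|=o(N),\qquad r^*(x^*-x^0)+5N\Gamma\le\frac{\ell^2}{500n}.$$

**Proof.** Fix $\lambda\in\mathcal N$ and let $r=c-\lambda A$. Each random event below fails with probability $o(n^{-m})$. So we may afterwards take $\lambda$ nearest to $\lambda^*$.

By (8) and the Chernoff bound, at least $n_0=\lfloor250\ell\rfloor$ items have $r_i\in[1000\ell/n,2000\ell/n]$, and at least $n_0$ have $-r_i$ in this interval. Pair the first $n_0$ of each kind. For $\lambda$ nearest to $\lambda^*$, the pairs are swaps of cost at most $\Gamma$. Use the first $3N$ for $S_1,S_2,S_3$.

Given which items are of each kind, the column differences $d$ of the pairs are independent. By (8), each has density at most $1+o(1)$ relative to the difference of two uniform vectors.

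For a unit vector $\theta$, Hoeffding's lemma gives $\mathbb E\exp((\theta d)^2/4)\le3$. Markov's inequality and a $1/2$-net of the sphere prove (a), even for the matrix $(D_1\,D_2\,D_3)$.

For a difference of uniform vectors, $\theta d$ has a unimodal density bounded by $\sqrt2/|\theta|$. Hence $\Pr[\langle\theta d\rangle\le2\delta\min(1,|\theta|)]=O(\delta)$ for $\theta\neq0$. The probability that this happens for $N/10$ columns is at most $2^NO(\delta)^{N/10}$, which is below $n^{-7m}$ if $\delta$ is small in terms of $\eta$. A union bound over $n^{-1}\mathbb Z^m$ proves (b) for $1/(2\sqrt m)\le|\theta|\le n^4$. For smaller $\theta$ we have $\langle\theta d\rangle=|\theta d|$, and (b) follows by scaling.

For a unit vector $\theta$, symmetry and the density bound give $\Pr[\theta d\ge1/10]\ge1/3$. By Hoeffding's inequality and a net, every unit $\theta$ has $\theta d\ge1/20$ for at least $n_0/4$ pairs. For small $\eta$, at least $n_0/5$ of them are unused. Let $M=\lceil180\sqrt\eta\,\ell\rceil\le n_0/5$. The set

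$$\Big\{\sum q_id_i:\ 0\le q_i\le1,\ \sum q_i\le M\Big\},$$

formed from the unused pairs, has support function at least $M/20$ on the unit sphere. So it contains $-(wD_1+\frac12D_2+\frac12D_3)\mathbf 1$, whose norm is at most $9\sqrt\eta\,\ell$.

Round the corresponding $q_i$, and the at most $m$ fractional entries of $x^*$, independently and without bias. By Markov's inequality, some outcome uses at most $3M$ swaps and has squared error at most $3m(m+M)=o(N^2)$ in the constraints. Let $x^0$ be the resulting vector. Fractional entries have zero reduced cost, so $r^*(x^*-x^0)\le3M\Gamma$. This proves (c) for small $\eta$. □

Fix an instance satisfying Propositions 4 and 5. Note that $m\le N\le m^{5/4}$ and $m\ln m=O(\gamma N)$. Put $J=m^{-3}$.

**Proposition 6.** *Let $\gamma$ be small and $D=D_h$. For each $\zeta$ with $|\zeta|\le\delta N/5$ there is a $y\in\{0,1\}^N$ with $|D(y-\frac12\mathbf 1)-\zeta|\le J$.*

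**Proof.** By Proposition 5(b), $\sum_d|\theta d|\ge0.9\delta N|\theta|$ for all $\theta$. So $\zeta=D(q-\frac12\mathbf 1)$ for some $q\in[1/4,3/4]^N$. Let $y$ have independent 0–1 entries with mean $q$. Let $f$ be the density of $D(y-q)+m^{-5}Z$, where $Z$ is standard Gaussian.

This vector has norm at most $\sqrt{Nm}$ with probability at least $1/2$. Hence $f(\xi)\ge5^{-m}N^{-m/2}$ for some $\xi$ with $|\xi|\le\sqrt{Nm}$. If the proposition fails, then $f\le e^{-\Omega(m^4)}$ within distance $J/2$ of the origin.

By Proposition 5(b), the Fourier transform of the law of $D(y-q)$ has modulus at most $\exp(-\delta^2N\min(1,|\theta|^2))$ for $|\theta|\le n^4$. Let $f_1$ be the contribution of $|\theta|\le1$ to the inversion formula for $f$. Then $|f-f_1|\le e^{-\delta^2N/2}$ for small $\gamma$.

Put $r=m^{-5}$. The entire function $g(s)=N^{m/2}f_1(s\xi)$ has $|g(1)|\ge6^{-m}$ and $|g|\le e^{-\delta^2N/3}$ on $[0,r]$. For complex $s$ with $|s|\le16$,

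$$|g(s)|\le N^{m/2}\int e^{-\delta^2N|\theta|^2+32\pi|\theta\xi|}\,d\theta\le c_1^m$$

for a constant $c_1$. By Chebyshev's extremal inequality, a polynomial of degree $j$ bounded by 1 on $[0,r]$ is bounded by $(4/r)^j$ at 1. Applying this to the Taylor polynomial of $g$ gives

$$|g(1)|\le(4/r)^je^{-\delta^2N/3}+4c_1^m4^{-j}.$$

Take $j$ to be a large constant multiple of $m$, and then take $\gamma$ small. The right side is less than $6^{-m}$, a contradiction. □

## 4. Branch-and-cut proofs are large

Choose the constant $R$ so that $(4/(R\delta))^{N/10}\le n^{-10m}$. Let $\bar u,\bar v$ be the mean vectors of $\mu^N,\mu'^N$. Apply Proposition 5(c) with $w=(R-1)/(2R-1)$, so that $w\mathbf 1=\bar u-\bar v$. The vector

$$\zeta_0=Ax^0+(wD_1+\tfrac12D_2+\tfrac12D_3)\mathbf 1-b+\mathbf 1/n$$

has norm $o(N)$.

Let $C$ range over the cubes of a grid of side $J$ that lie in the ball of radius $\delta N/10$ about the origin of $\mathbb R^m$. There are $e^{O(m\ln m)}$ of them, with total volume at most $N^m$. By Proposition 6, choose 0–1 vectors $y_C,y'_C$ such that

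$$\zeta_C=-D_2(y_C-\tfrac12\mathbf 1)-\zeta_0\quad\text{and}\quad\zeta'_C=D_3(y'_C-\tfrac12\mathbf 1)$$

are within $J$ of the center of $C$. With $u,v\in\{0,\dots,R-1\}^N$, define

$$X=\{(u,C):\ |D_1(u-\bar u)-\zeta_C|\le\tfrac1{2n}\},\qquad Y=\{(v,C'):\ |D_1(v-\bar v)-\zeta'_{C'}|\le\tfrac1{2n}\}.$$

Each pair in $X\times Y$ gives an integer vector

$$x=x^0+S_1(u-v)+S_2y_C+S_3y'_{C'}, \tag{10}$$

and $0\le b-Ax\le(2/n)\mathbf 1$. A vector of the form (10) is binary exactly when $u-v$ is.

Let $\mathcal G$ be the Gaussian density on $\mathbb R^m$ with standard deviation $n^{-2}$ in each coordinate. On all pairs $(u,C)$ define the measure

$$\nu(u,C)=J^m\mu^N(u)\,\mathcal G\big(D_1(u-\bar u)-\zeta_C\big).$$

Its mass outside $X$ is at most $e^{-n}$. The transform $\hat{\mathcal G}$ has integral at most $n^{2m}$, of which at most $e^{-n}$ comes from $|\theta|>n^3$. The function $\varphi(s)=|\mathbb E_\mu e^{2\pi isu_1}|$ satisfies

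$$\varphi(s)\le1/(R\langle s\rangle),\qquad\varphi(s)\le e^{-\Omega(\langle s\rangle^2)}. \tag{11}$$

The next two propositions hold for $Y$ with the same proofs.

**Proposition 7.** *The measure $\nu$ has total mass at most 2. For a small constant $\tau>0$ and $t=\lfloor\tau N\rfloor$, there is a probability measure on $X$, bounded by $3\nu$, under which any $4t$ coordinates of $u$ are independent with law $\mu$.*

**Proof.** Expectations in this proof refer to $\mu^N$. Let $Q$ have degree at most $8t\le0.4N$, with $|Q|\le M$. Put $F(\zeta)=\mathbb E[Q\,\mathcal G(D_1(u-\bar u)-\zeta)]$. Then $\int F=\mathbb EQ$ and $\sum_u\nu(u,C)Q(u)=J^mF(\zeta_C)$.

Expand $Q=\sum Q_S$. For $1\le|\theta|\le n^3$, Proposition 5(b) and (11) give

$$|\hat F(\theta)|\le2^NM(R\delta)^{-N/2}\hat{\mathcal G}(\theta)\le Mn^{-10m}\hat{\mathcal G}(\theta).$$

Let $\chi_1$ be the function on $\mathbb R$ whose transform is 1 on $[-1,1]$ and falls linearly to 0 at $\pm m$. It is a difference of two Fejér kernels, so $\|\chi_1\|_1\le(m+1)/(m-1)$. Bernstein's inequality gives $\|\chi_1'\|_1=O(m)$. Let $\chi$ be its $m$-fold tensor power. Then $|F-\chi*F|\le2Mn^{-8m}$, and

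$$\int\sup_{\|h\|_\infty\le2J}|\chi(\zeta+h)-\chi(\zeta)|\,d\zeta=O(m^2J)=o(1).$$

It follows that

$$\sum_C\int_C|F(\zeta_C)-F(\zeta)|\,d\zeta\le\tfrac1{10}\|F\|_1+Mn^{-6m}. \tag{12}$$

Taking $Q=1$ bounds the total mass of $\nu$.

Proposition 5(a), Hoeffding's inequality and a net of the sphere show that the integral of $|F|$ outside the cubes is at most $Me^{-c_2N}$. Here $c_2\in(0,1)$ does not depend on $\tau$. If $\mathbb EQ\ge0$, then $\|F\|_1\le2\int F^+$, and (12) gives

$$\int_XQ^+d\nu\ge0.8\,\mathbb EQ-3Me^{-c_2N}.$$

Now let $H$ have degree at most $4t$, with $\|H\|=1$ and $\mathbb EH\ge0$. Put $M=\|H\|_\infty$. By (2), $M^2\le e^{c_2N/2}$ for small $\tau$. The function $Q=H/2+H^2/(2M)$ is at most $H^+$ and has mean $\mathbb EH/2+1/(2M)$. Hence $\mathbb EH\le3\int_XH^+d\nu$.

This inequality extends to every $H$ of degree at most $4t$. Its right side is the support function of the compact convex set of functionals $H\mapsto\int_XhH\,d\nu$ with $0\le h\le3$. So this set contains $H\mapsto\mathbb EH$. □

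Give $X$ and $Y$ these probability measures, so that Section 2 applies. A cut may exploit the absence of 0–1 vectors from a very thin slab. We next show that a linear form concentrates on a slab under $X$ only if it does so, more weakly, under $\mu^N$.

**Proposition 8.** *For every $\varepsilon_3>0$, the following holds if $\gamma$ is small enough. Let $p\in\mathbb R^N$, let $h$ be any real function of $C$, and let $g>0$. Suppose that on $X$ the variable $pu+h(C)$ lies in some interval of length $g$ with probability at least $e^{-\sqrt m}$. Then under $\mu^N$ the variable $pu$ lies in some interval of length $g$ with probability at least $e^{-\varepsilon_3N}$.*

**Proof.** Scale so that $g=1$, and let $\Psi(\omega)=\int e^{2\pi i\omega(pu+h(C))}d\nu$. Majorizing the interval by a multiple of the Fejér kernel gives $\int_{-1}^1|\Psi|=\Omega(e^{-\sqrt m})$. Since $|\Psi|\le2$, the set $W=\{\omega\in[-1,1]:|\Psi(\omega)|>e^{-m}\}$ has measure $\Omega(e^{-\sqrt m})$.

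Let $d_i$ be the columns of $D_1$. Fourier inversion of $\mathcal G$ gives

$$|\Psi(\omega)|\le N^m\int\hat{\mathcal G}(\theta)\prod_i\varphi(\omega p_i+\theta d_i)\,d\theta.$$

Call $\theta$ *resonant* for $\omega$ if $|\theta|<n^3$ and $\langle\omega p_i+\theta d_i\rangle<\delta/4$ for at least $0.9N$ indices. If $\theta_j$ is resonant for $\omega_j$, then Proposition 5(b) shows that

$$\omega_1+\omega_2=\omega_3+\omega_4\quad\Longrightarrow\quad|\theta_1+\theta_2-\theta_3-\theta_4|<1. \tag{13}$$

In particular, the resonant vectors for one $\omega$ occupy volume at most 1. By (11), the other vectors contribute at most $n^{-6m}$ to the bound on $|\Psi(\omega)|$. So for each $\omega\in W$ we can choose, measurably, a resonant $\theta(\omega)$ with

$$\sum_i\langle\omega p_i+\theta(\omega)d_i\rangle^2=O(m\ln m). \tag{14}$$

We claim that $\theta(\omega)$ is nearly constant on a large part of $W$. Let $\omega,\omega'$ be independent and uniform on $W$, and let $\Theta,\Theta'$ be their images. Let $Z$ be a standard Gaussian vector. For $s\ge1$ define the mutual information $\iota(s)=I(\Theta;\Theta+sZ)$, and put $U=\Theta+\Theta'+\sqrt2\,sZ$.

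The entropy power inequality [4] says that adding an independent copy to a random vector in $\mathbb R^m$ raises its differential entropy by at least $(m/2)\ln2$. Apply it to $\Theta+sZ$. With the chain rule we obtain

$$\iota(s)\le I(\Theta,\Theta';U)=I(\Theta;U)+\iota(\sqrt2\,s).$$

Furthermore,

$$I(\Theta;U)\le I(\omega;\omega+\omega')+I(\omega;U\mid\omega+\omega')\le\ln(4/|W|)+1=O(\sqrt m).$$

Here we used (13): given $\omega+\omega'$, the vector $\Theta+\Theta'$ lies in a set of diameter at most 1. Since $\iota(s)\le1$ for $s\ge n^3$, it follows that $\iota(1)=O(\sqrt m\ln n)=O(m)$.

Consider the cell of a grid of side $1/m$ that contains $\Theta$. Given $\Theta+Z$ its entropy is $O(m\ln m)$, so its unconditional entropy is also $O(m\ln m)$. Thus some cell has probability $e^{-O(m\ln m)}$, which proves the claim.

Subtract one fixed preimage of this cell from the other preimages. By (14) and Proposition 5(a), we get a set of measure $e^{-O(m\ln m)}$ on which $\sum_i\langle\omega p_i\rangle^2=O(m\ln m)=O(\gamma N)$.

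For each such $\omega$, only $O(\gamma N)$ indices have $\langle\omega p_i\rangle>1/(10R)$. The others satisfy $\varphi(\omega p_i)\ge\exp(-O(\langle\omega p_i\rangle^2))$. Let $I_0$ be the most common exceptional set. For small $\gamma$,

$$\int e^{-\pi\omega^2}\prod_{i\notin I_0}\varphi(\omega p_i)^2\,d\omega\ge e^{-\varepsilon_3N/2}.$$

The left side equals $\mathbb E\exp(-\pi(\Sigma-\Sigma')^2)$ for two independent copies of $\Sigma=\sum_{i\notin I_0}p_iu_i$ under $\mu^N$. So $\Sigma$ lies in some unit interval with probability $\Omega(e^{-\varepsilon_3N/2})$. Fixing the coordinates in $I_0$ costs a further factor $e^{-O(\gamma N)}$. □

**Proposition 9.** *Let $\gamma$ be small. If a system of at most $k+1$ strict or weak linear inequalities has no 0–1 solution, then the pairs whose vector (10) satisfies it form a null set.*

**Proof.** By (10), each inequality has the form $f\le f'$ or $f<f'$, where $f=pu+h(C)$ and $f'=pv+h'(C')$. So it defines a triangle. Let $X'\times Y'$ be a nonempty rectangle on which all the inequalities hold. Split the $N$ coordinates into $n_1=\lceil N/t\rceil=O(1)$ blocks of size at most $t$.

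Consider one inequality. Let $g\ge0$ be the least length of a closed interval that contains $pu$ with $\mu^N$-probability at least $e^{-\varepsilon_3N}$. Delete from $X'$ the points with $f>\max_{X'}f-n_1g$. If $g=0$, nothing is deleted. Otherwise Proposition 8, applied with length $g/2$, shows that the deleted mass is $O(e^{-\sqrt m})$.

By independence, the partial sum of $pu$ over each block also lies in some interval of length $g$ with probability at least $e^{-\varepsilon_3N}$. By the bounded differences inequality, all but $e^{-\varepsilon_3N}$ of the mass of the block is within Hamming distance $\sqrt{2\varepsilon_3}N$ of this event. Each block has its product law on $X$, so we may delete the exceptions. The remaining block sums are covered by $e^{\varepsilon_4N}$ intervals of length $g$, where $\varepsilon_4\to0$ as $\varepsilon_3\to0$.

Do this for every inequality, always taking the maximum over the original $X'$. Treat $Y'$ in the same way, deleting near the minimum of $f'$. By (3), the deletions change $\kappa$ by $O(e^{-\sqrt m/2})$.

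Group the remaining points on each side by their cube and by the intervals that contain their block sums. Choosing $\varepsilon_3$ and then $\gamma$ small leaves at most $\rho^{-t/3}$ groups on each side. We show that $|\kappa(X''\times Y'')|\le\rho^t$ for any two groups.

Form a vector $u$ by taking each block from some member of $X''$. Its value of $f$ is within $n_1g$ of the value at any member, so it is at most $\max_{X'}f$. A vector $v$ formed likewise from $Y''$ has $f'\ge\min_{Y'}f'$. The resulting vector (10) satisfies the system, and therefore $u-v$ is not binary. The blocks can be chosen independently of each other. So there is a single block $I$ on which $u-v$ fails to be binary for every pair in $X''\times Y''$.

On this rectangle,

$$\sum_{S:\ |S\setminus I|\le t}\ \prod_{i\in S}\big(K(u_i,v_i)-1\big)=0,$$

because the sum has the factor $\prod_{i\in I}K(u_i,v_i)$. It differs from the kernel of $\kappa$ only by terms with $t<|S|\le2t$. Hence (3) gives the bound $\rho^t$. Altogether,

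$$|\kappa(X'\times Y')|\le\rho^{t/3}+O(e^{-\sqrt m/2})\le\exp(-N^{1/3}),$$

since $N\le m^{5/4}$. □

**Theorem 2.** *For every $\beta\in(0,1/2)$ and $k\ge1$ there is a $\gamma>0$ with the following property. Fix $\alpha<1/3$ and let $\ln^4n\le m\le n^\gamma$. With probability tending to 1 as $n\to\infty$, every BC($k$) proof for the random program (1) has size at least $\exp(m^\alpha)$.*

**Proof.** We may assume that $k\ge2$ and $\alpha>1/4$. Suppose there is a proof of size $s<\exp(m^\alpha)$. We turn it into a short covering.

Let $X_0$ be the set of points with $|r^*S_1(u-\bar u)|\le N\Gamma$, and define $Y_0$ likewise. By pairwise independence, both have probability $1-O(1/N)$. By (9) and Proposition 5(c), each pair in $X_0\times Y_0$ has

$$z_{LP}-cx\le6/n+r^*(x^*-x^0)+5N\Gamma\le\ell^2/(400n)-1/n.$$

By Proposition 4, its vector satisfies the objective cutoff as well as $Ax\le b$.

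To each linear inequality associate the triangle of pairs in $X_0\times Y_0$ that violate it. The triangles of the rows and of the cutoff are empty. Those of the bounds lie in null sets. The triangle of a sum of two inequalities lies in the union of their triangles. By Proposition 9, the triangle of a cut lies in the union of the triangles of its $k$ surrogates and a null set. At a leaf, the surrogate $0\le-1$ has triangle $X_0\times Y_0$.

For each node we construct a covering that ends with $X_0\times Y_0$, treating the triangles of its list as given. The cuts made at one node, together with a final surrogate at a leaf, take at most $s_0=(sn)^{O(1)}$ steps. We choose $s_0$ also to exceed the length of every list.

At a branching, the two new inequalities have complementary triangles, because $x$ is integral. Call them $T_1$ and $T_2$, where $T_1$ belongs to the subtree with fewer leaves. Number the points in the order that defines $T_2$ using $q=O(N)$ bits. Let $U_j$ be the triangle of pairs in $X_0\times Y_0$ in which the first point has the larger $j$-bit prefix. Then $U_0=\emptyset$ and $U_q=T_2$.

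To pass from $U_j$ to $U_{j+1}$, replace every triangle $T$ in the covering for the smaller subtree by

$$T^*=U_j\cup(T\cap U_{j+1}).$$

This is a triangle: compare the $j$-bit prefixes first, and note that among points with a given prefix $U_{j+1}$ is a rectangle. Every step remains valid, if steps with no earlier triangle are given $U_j$. For a triangle $T$ in the parent's list, $T^*\subseteq U_j\cup T$. Also $T_1^*=U_j$ and $(X_0\times Y_0)^*=U_{j+1}$. After $q$ such rounds we have $T_2$, and we append the covering for the larger subtree.

If the coverings for the two subtrees have lengths $L_1$ and $L_2$, the new one has length at most $s_0+q(L_1+s_0)+L_2$. By induction, a tree with $j$ leaves gives length at most $2s_0j(2q)^{\log_2j}$. For the whole proof, including the triangles of the initial list, the logarithm of the length is

$$O(m^\alpha\ln N+\ln n)\le N^{a_0}$$

for any fixed $a_0\in(\alpha,1/3)$ and large $n$. This contradicts Theorem 1. □
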